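# GLOBAL SUPERLINEAR CONVERGENCE OF A RANDOMLY PERTURBED TRUST REGION SQP METHOD FOR DEGENERATE SUBANALYTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamashita and Dan proved that their trust region sequential quadratic programming (SQP) method has an accumulation point satisfying the KKT conditions. We add a random perturbation and an extrapolation step to their method. The new method still needs only first and second derivatives, convex QP problems and systems of linear equations. Suppose that the problem functions are $C^2$ and subanalytic (for example, real analytic), and that the relevant level set of the $\ell_1$ penalty function is compact. We prove that, for almost every perturbation, the whole primal-dual sequence converges to a stationary pair of the penalty function, and comes within $\varepsilon$ of it after $O(\log\log(1/\varepsilon))$ subproblems and evaluations. The count is in exact arithmetic, and its constant depends on the problem and the run. The limit is a KKT point whenever it is feasible, in particular under a multiplier assumption like that of Yamashita and Dan. No constraint qualification, second-order condition, strict complementarity or isolatedness is assumed. We also give a variant for problems without Lagrange multipliers, and show that no method has this rate on all $C^\infty$ problems.

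**Keywords:** Nonlinear programming, sequential quadratic programming method, trust region, degenerate problem, superlinear convergence

## 1. Introduction

This paper studies how fast a globally convergent SQP method can solve the problem

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & g_j(x)=0\ (j\in J_E),\\ & g_j(x)\ge 0\ (j\in J_I),\end{array}\tag{1.1}$$

when nothing is known about the regularity of its solutions. The index sets are finite and disjoint, and $f$ and $g_j$ are always $C^2$ functions on $\Re^n$.

Yamashita and Dan [26] proposed a trust region SQP method whose subproblems are a convex QP problem and a system of linear equations. Their main theorem [26, Theorem 4.1] assumes a compact level set, uniform bounds on the matrices, and penalty parameters larger than the QP multipliers. It concludes that some accumulation point satisfies the KKT conditions. They left fast convergence as a topic for future work.

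Later results for related methods are of three kinds. First, there are worst-case bounds for reaching accuracy $\varepsilon$, such as $O(\varepsilon^{-2})$ for exact penalty methods [6] and $O(\varepsilon^{-3/2})$ for equality constraints with independent gradients [9]; see [14] for lower bounds. Second, the Kurdyka–Łojasiewicz inequality yields convergence of the whole sequence for tame data [5, 25]. The resulting rates are sublinear unless the Łojasiewicz exponent is at most $1/2$. Third, stabilized SQP methods converge superlinearly without constraint qualifications, but they need a second-order sufficient condition or a noncritical multiplier [11, 13, 15, 23, 24]. Even without constraints, fast rates rest on a growth condition, such as quadratic [19] or quartic [8] growth.

We show that such conditions are unnecessary for subanalytic data. We extend the method of [26] and prove the following when a level set of the penalty function is compact and the matrices are bounded as in [26].

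- For $C^2$ data, every accumulation point is stationary for the penalty function. It is a KKT point under the counterpart of the multiplier assumption of [26].
- If the data are also subanalytic, then for almost every value of a perturbation vector the whole sequence converges. In exact arithmetic, distance $\varepsilon$ from the limit is reached after $O(\log\log(1/\varepsilon))$ subproblems and evaluations, with a constant that depends on the problem and the run.

The first statement is of a familiar type, and the second is our contribution. It gives every such problem the same dependence on $\varepsilon$ that Newton's method has at a nondegenerate solution. To our knowledge, no earlier globally convergent method for (1.1) has been shown to do so. Some change to the method of [26] is unavoidable, since that method converges sublinearly for $f(x)=x^4$ (Example 6.1).

The ingredients have a history. Generic perturbations remove degeneracy [21] and are the basis of probability-one homotopies [7]. Extrapolation along a path of perturbed solutions goes back to [12]. The closest idea to ours is the power series endgame of Morgan, Sommese and Wampler [18], which estimates the singular end point of a homotopy path by fitting a series in $t^{1/p}$. Fractional powers have also been used for central paths of convex problems [3, 22]. Deflation [16, 17] restores quadratic convergence at multiple roots of polynomial systems, but it is local and differentiates the equations repeatedly. Our step uses second derivatives only and needs no knowledge of $p$. We prove that it can square the perturbation parameter at a bounded cost, and that the trust region safeguard is then needed only finitely often.

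Section 2 describes the perturbed problem and the subproblems, and Section 3 states the algorithm. Section 4 proves the main theorem. Section 5 treats problems without Lagrange multipliers, and Section 6 gives two negative results. Section 7 concludes the paper.

## 2. Preliminaries

We begin with notation. Norms are Euclidean. Let $g=(g_j)_{j\in J_E\cup J_I}$ have $m$ components, and let $\nabla g$ be the matrix with columns $\nabla g_j$. The Lagrangian is $L(x,y)=f(x)-y^Tg(x)$. Fix penalty parameters $\rho_j>0$ and put

$$Y_j=[-\rho_j,\rho_j]\ (j\in J_E),\qquad Y_j=[0,\rho_j]\ (j\in J_I),\qquad Y=\prod_jY_j .$$

The projection onto $Y$ is denoted by $\Pi$. The penalty function of [26] can be written as

$$F(x)=f(x)+\sum_{j\in J_E}\rho_j|g_j(x)|+\sum_{j\in J_I}\rho_j\max\{0,-g_j(x)\}=\max_{y\in Y}L(x,y).$$

We call $w=(x,y)$ a *stationary pair* of $F$ if $y\in Y$, $\nabla_xL(x,y)=0$ and $L(x,y)=F(x)$. If $x$ is also feasible, the last equality gives $y_jg_j(x)=0$ for all $j$, so $w$ satisfies the KKT conditions of (1.1).

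Next, we perturb the problem. For $a\in\Re^n$, $b\in\Re^m$ and $t\ge0$, let

$$f_t(x)=f(x)+t\left(\tfrac12\|x-a\|^2+c\right),\qquad g_t(x)=g(x)-tb,\qquad c=1+\sum_j\rho_j|b_j|.\tag{2.1}$$

Define $L_t(x,y)=f_t(x)-y^Tg_t(x)$ and $F_t(x)=\max_{y\in Y}L_t(x,y)$. The choice of $c$ gives

$$\frac{\partial}{\partial t}L_t(x,y)\ge1\qquad(x\in\Re^n,\ y\in Y).\tag{2.2}$$

In particular, $F_t(x)$ increases with $t$. The stationary pairs of $F_t$ are the zeros of

$$R_t(w)=\begin{pmatrix}\nabla_xL_t(x,y)\\ y-\Pi(y-g_t(x))\end{pmatrix}.$$

Our algorithm solves two types of subproblem. For the first, write $\Phi=F_t$ and

$$\Phi_l(x;d)=\max_{y\in Y}\{L_t(x,y)+\nabla_xL_t(x,y)^Td\}.$$

Given a positive diagonal matrix $D$, we solve

$$\text{minimize}\quad \Phi_l(x;d)+\tfrac12d^TDd .\tag{2.3}$$

This is the convex QP problem with elastic variables of [26, Remark 4.1]. Its solution $d$ and a multiplier $y$ are characterized by

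$$Dd+\nabla_xL_t(x,y)=0,\qquad y=\Pi\big(y-g_t(x)-\nabla g(x)^Td\big).\tag{2.4}$$

The second relation says that $y$ attains the maximum in $\Phi_l(x;d)$. Hence

$$\Phi_l(x;d)=L_t(x,y)-d^TDd\le\Phi(x)-d^TDd.\tag{2.5}$$

For the second subproblem, let $w=(x,y)$ be given, and let $A$ be the set of $j$ for which $y_j-g_{t,j}(x)$ is interior to $Y_j$. For $j\notin A$, let $y_j^+$ be the end point of $Y_j$ nearest to $y_j-g_{t,j}(x)$. We solve

$$\begin{pmatrix}\nabla_x^2L_t(x,y)&-\nabla g_A(x)\\ \nabla g_A(x)^T&0\end{pmatrix}\begin{pmatrix}\Delta x\\ y_A^+\end{pmatrix}=\begin{pmatrix}-\nabla f_t(x)+\sum_{j\notin A}y_j^+\nabla g_j(x)\\ -g_{t,A}(x)\end{pmatrix}\tag{2.6}$$

and put $N_t(w)=(x+\Delta x,y^+)$. If the matrix is singular, we put $N_t(w)=w$. This system has the form of [26, (2.9)]. The $\nu$-fold iterate of $N_t$ is written $N_t^\nu$.

A zero $w$ of $R_t$ is *regular* if no $y_j-g_{t,j}(x)$ is an end point of $Y_j$ and the matrix in (2.6) is nonsingular. Near a regular zero, $R_t$ is $C^1$ with nonsingular Jacobian $R_t'$, and $N_t$ is Newton's iteration for $R_t=0$.

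Finally, we recall facts on subanalytic sets [4, 10]. Real analytic functions and semialgebraic functions are subanalytic. We call a set or function *definable* if it is globally subanalytic. The restriction of a continuous subanalytic function to a compact ball is definable.

**(S1)** Sets and functions described by first-order formulas in definable objects are definable. This includes derivatives and infima. A definable subset of $\Re$ is a finite union of points and intervals.

**(S2)** If $Z(t)$ is a definable family of finite sets, then for all small $t>0$ it consists of the values of finitely many definable functions of $t$.

**(S3)** (Puiseux expansion.) If $\varphi$ is bounded and definable on an interval $(0,\bar t)$, there is a positive integer $p$ such that $\varphi(u^p)$ equals a convergent power series in $u$ for all small $u>0$.

Applying (S3) to $\min\{\varphi,1\}$ shows that a positive definable $\varphi$ satisfies $\varphi(t)\ge t^B$ for some $B$ and all small $t>0$. Applying it to the modulus of continuity shows that a continuous definable map on a compact ball is Hölder continuous.

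## 3. Algorithm

We first restate the method of [26] as a procedure for $\Phi=F_t$. Put

$$\Delta\Phi(x;s)=\Phi(x+s)-\Phi(x),\quad \Delta\Phi_l(x;s)=\Phi_l(x;s)-\Phi(x),\quad \Delta\Phi_q(x;s)=\Delta\Phi_l(x;s)+\tfrac12s^TG_is .$$

**Procedure TRSQP$(t,x,\varepsilon)$**

**Step 0.** Choose $\delta_0>0$ and $M>1$. Set $z_0:=x$ and $i:=0$.

**Step 1.** Choose a positive diagonal matrix $D_i$ and a symmetric matrix $G_i$. Solve (2.3) at $z_i$ to obtain $d_i$ and a multiplier $y_i^{SD}$. If $\|R_t(z_i,y_i^{SD})\|\le\varepsilon$, return $(z_i,y_i^{SD})$.

**Step 2.** Find $s_i$ such that

$$\|s_i\|\le\min\{\delta_i,M\|d_i\|\},\qquad \Delta\Phi_q(z_i;s_i)\le\tfrac12\Delta\Phi_q(z_i;\alpha_id_i),\tag{3.1}$$

where

$$\alpha_i=\min\left\{1,\ \frac{\delta_i}{\|d_i\|},\ \frac{-\Delta\Phi_l(z_i;d_i)}{\max\{0,d_i^TG_id_i\}}\right\}$$

and a quotient with denominator zero is $+\infty$.

**Step 3.** Halve the radius if $\Delta\Phi(z_i;s_i)>\frac14\Delta\Phi_q(z_i;s_i)$. Double it if $\Delta\Phi(z_i;s_i)\le\frac34\Delta\Phi_q(z_i;s_i)$. Otherwise keep it. Call the result $\delta_{i+1}$.

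**Step 4.** Set $z_{i+1}:=z_i+s_i$ if $\Delta\Phi(z_i;s_i)\le0$, and $z_{i+1}:=z_i$ otherwise. Increase $i$ and go to Step 1. □

The step $s_i=\alpha_id_i$ is admissible. One may also mix in a Newton direction as in [26, Remark 4.3].

The new algorithm generates pairs $w_k=(x_k,y_k)$, perturbation parameters $t_k$ and integers $\nu_k$.

**Algorithm ETRSQP**

**Step 0.** Choose a starting point $\bar x$, a vector $(a,b)$ and $t_0\in(0,1/2]$. Set $\nu_0:=3$, $w_0:=\mathrm{TRSQP}(t_0,\bar x,t_0^{\nu_0})$ and $k:=0$.

**Step 1.** Write $t=t_k$ and $\nu=\nu_k$. For $i=1,\dots,\nu$, compute

$$\tau_i=t+i\,t^{\nu},\qquad v_i=N_{\tau_i}^{\nu}(w_k).$$

**Step 2.** For $p=1,\dots,\nu$, let $\pi_p$ be the vector polynomial of degree less than $\nu$ with $\pi_p(\tau_i^{1/p})=v_i$ for all $i$. Compute

$$\hat w_p=(\hat x_p,\hat y_p)=N_{t^2}^{\nu}\big(\pi_p(t^{2/p})\big).$$

**Step 3.** If some $p$ satisfies

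$$\|R_{t^2}(\hat w_p)\|\le t^{2\nu},\tag{3.2}$$

$$F_{t^2}(\hat x_p)\le F_t(x_k),\tag{3.3}$$

$$\|\hat w_p-w_k\|\le t^{1/\nu},\tag{3.4}$$

set $w_{k+1}:=\hat w_p$, $t_{k+1}:=t^2$ and $\nu_{k+1}:=\nu$, and go to Step 5.

**Step 4.** Set $t_{k+1}:=t/2$, $\nu_{k+1}:=\nu+1$ and $w_{k+1}:=\mathrm{TRSQP}(t_{k+1},x_k,t_{k+1}^{\nu_{k+1}})$.

**Step 5.** Increase $k$ and go to Step 1. □

Step 1 samples the path of perturbed solutions at points very close to $t$. Step 2 extrapolates the samples to $t^2$, trying each small denominator $p$. Steps 1–3 together use at most $2\nu^2$ linear systems and $O(\nu^2)$ evaluations of the functions and their first two derivatives.

## 4. Global Superlinear Convergence

We use the following assumptions.

**Assumption 4.1** (1) *The level set $X=\{x\mid F_0(x)\le F_{t_0}(\bar x)\}$ is compact.*

(2) *Within each call of TRSQP, the matrices $D_i$ are uniformly positive definite, and $D_i$ and $G_i$ are bounded.*

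**Assumption 4.2** *The functions $f$ and $g_j$ are subanalytic.*

Let $K=X\times\{y\mid\operatorname{dist}(y,Y)\le1\}$ and $Z(t)=\{w\in K\mid R_t(w)=0\}$. The letter $C$ denotes positive constants whose value may change from line to line.

The first lemma adapts the argument of [26, Section 4] to the elastic subproblem.

**Lemma 4.1** *Suppose that Assumption 4.1 holds, $F_t(x)\le F_{t_0}(\bar x)$ and $\varepsilon>0$. Then $\mathrm{TRSQP}(t,x,\varepsilon)$ returns after finitely many iterations, and it does not increase $F_t$.*

**Proof:** Step 4 never increases $F_t$, and $F_0\le F_t$, so all $z_i$ lie in $X$. By (2.4), the vectors $d_i$ are bounded and $\|R_t(z_i,y_i^{SD})\|\le C\|d_i\|$.

Assume that the procedure does not return. Then $\|d_i\|$ is bounded away from zero. By (2.5), so is $-\Delta\Phi_l(z_i;d_i)$. Convexity of $\Phi_l(z_i;\cdot)$ and the definition of $\alpha_i$ give

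$$\Delta\Phi_q(z_i;\alpha_id_i)\le\alpha_i\Delta\Phi_l(z_i;d_i)+\tfrac12\alpha_i^2d_i^TG_id_i\le\tfrac12\alpha_i\Delta\Phi_l(z_i;d_i).$$

Thus there is $\kappa>0$ with $-\Delta\Phi_q(z_i;s_i)\ge\kappa\min\{1,\delta_i\}$ for all $i$.

Taylor's theorem gives $|\Delta\Phi(z_i;s_i)-\Delta\Phi_q(z_i;s_i)|\le C\|s_i\|^2\le C\delta_i^2$. The radius is therefore doubled whenever it is small enough, so $\inf_i\delta_i>0$. Each iteration which does not halve the radius now reduces $\Phi$ by a fixed amount, so there are only finitely many of them. This forces $\delta_i\to0$, a contradiction. □

**Lemma 4.2** *Suppose that Assumption 4.1 holds. Then Algorithm ETRSQP is well defined, and for all $k$,*

$$w_k\in K,\qquad \|R_{t_k}(w_k)\|\le t_k^{\nu_k},\qquad F_{t_{k+1}}(x_{k+1})\le F_{t_k}(x_k),\qquad t_{k+1}\le t_k/2 .$$

**Proof:** We use induction. After Step 3, the inequalities follow from (3.2), (3.3) and $t_k\le1/2$. After Steps 0 and 4, they follow from Lemma 4.1 and the monotonicity of $F_t$ in $t$. Finally, $F_0(x_k)\le F_{t_k}(x_k)\le F_{t_0}(\bar x)$ and $\operatorname{dist}(y_k,Y)\le\|R_{t_k}(w_k)\|\le1$. □

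The next lemma is a genericity statement in the spirit of [7, 21].

**Lemma 4.3** *There is a set $\Omega\subset\Re^{n+m}$, which has a null complement and depends only on $f$, $g$ and $\rho$, with the following property. If $(a,b)\in\Omega$, then for almost every $t>0$ all zeros of $R_t$ are regular.*

**Proof:** Fix $t>0$. Choose an index set $A$, and fix $y_j$ at an end point of $Y_j$ for each $j\notin A$. There are finitely many such choices. For each of them, consider the $C^1$ map

$$\Psi(x,y_A)=\left(x+\frac{\nabla_xL(x,y)}{t},\ \frac{g_A(x)}{t}\right)\tag{4.1}$$

from $\Re^{n+|A|}$ to itself. A zero $w$ of $R_t$ determines a choice as in (2.6), and for this choice $\Psi(x,y_A)=(a,b_A)$. The matrix in (2.6) is $t\Psi'(x,y_A)$.

If this matrix is singular, then $(a,b_A)$ is a critical value of $\Psi$. The critical values form a null set by Sard's theorem.

If $y_j-g_{t,j}(x)$ is an end point of $Y_j$, then $j\notin A$, and $R_t(w)=0$ gives $g_{t,j}(x)=0$. Hence $(a,b_A,b_j)$ lies in the image of $(\Psi,g_j/t)$. This is a $C^1$ map into a space of higher dimension, so its image is null.

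Thus, for each $t>0$, the vectors $(a,b)$ which admit a nonregular zero form a null set. The set of $(w,a,b,t)$ for which $w$ is a nonregular zero is closed in $\{t>0\}$. Its projection on $(a,b,t)$ is $\sigma$-compact and hence measurable. Fubini's theorem completes the proof. □

In Lemmas 4.4–4.6, we suppose that Assumptions 4.1 and 4.2 hold and that $(a,b)\in\Omega$. The set $K$ is then definable, and so are $F_t$, $R_t$ and the matrix in (2.6) for bounded arguments.

**Lemma 4.4** *There are $\bar t>0$, $r>0$, a positive integer $\bar p$ and finitely many definable curves $\omega=(x(\cdot),y(\cdot)):(0,\bar t]\to K$ with the following properties.*

(1) *For $0<t\le\bar t$, the set $Z(t)$ consists of the points $\omega(t)$, and all of them are regular zeros.*

(2) *Each curve has the form $\omega(t)=\xi(t^{1/\bar p})$, where $\xi$ is holomorphic near the disc $|u|\le r$ and $\bar t^{1/\bar p}\le r$.*

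(3) *Along each curve, $F_s(x(s))\le F_t(x(t))-(t-s)$ for $0<s<t\le\bar t$.*

**Proof:** The set of $t\in(0,1]$ for which $Z(t)$ contains a nonregular zero is definable. It is null by Lemma 4.3, so it is finite by (S1). Hence all points of $Z(t)$ are regular for small $t$. Regular zeros are isolated and $Z(t)$ is compact, so $Z(t)$ is finite. Now (S2) gives (1). Property (2) follows from (S3), with $\bar p$ a common multiple of the finitely many denominators, after $\bar t$ is reduced.

For (3), note that $y_j(t)-g_{t,j}(x(t))$ is continuous and never equals an end point of $Y_j$. Thus, for each $j$, either $g_{t,j}(x(t))\equiv0$ or $y_j(t)$ is constant. Since $F_t(x(t))=L_t(\omega(t))$ and $\nabla_xL_t(\omega(t))=0$, we obtain from (2.2)

$$\frac{d}{dt}F_t(x(t))=\frac{\partial L_t}{\partial t}(\omega(t))-g_t(x(t))^Ty'(t)=\frac{\partial L_t}{\partial t}(\omega(t))\ge1 .$$

Integration gives (3). □

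The region of fast convergence of Newton's iteration may shrink as $t\to0$. The next lemma shows that it shrinks at most like a power of $t$.

**Lemma 4.5** *There are $\beta>1$ and positive integers $E$ and $E'$ such that the following hold for all small $t>0$.*

(1) *If $\bar w\in Z(t)$ and $\|w-\bar w\|\le t^E$, then $\|N_t^\nu(w)-\bar w\|\le\|w-\bar w\|^{\beta^\nu}$ for all $\nu\ge1$.*

(2) *If $w\in K$ and $\|R_t(w)\|\le t^{E'}$, then $\|w-\bar w\|\le t^{E+1}$ for some $\bar w\in Z(t)$.*

**Proof:** (1) Along each curve of Lemma 4.4, consider $\|R_t'(\omega(t))^{-1}\|^{-1}$ and the distances from $y_j(t)-g_{t,j}(x(t))$ to the end points of $Y_j$. These are positive definable functions of $t$. Hence there is $B>0$ such that all of them are at least $t^B$ for small $t$.

The second derivatives of $f$ and $g_j$ are Hölder continuous, with some exponent $\theta\in(0,1]$, on a ball containing the unit neighborhood of $X$. Choose an integer $E>2B/\theta$, and let $e=\|w-\bar w\|\le t^E$.

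Since $E>B$, for small $t$ no $y_j-g_{t,j}(x)$ meets an end point of $Y_j$ on the ball of radius $t^E$ about $\bar w$. On this ball $R_t$ is $C^1$, and $R_t'$ is $\theta$-Hölder with a constant independent of $t$. For small $t$ we have $\|R_t'(w)-R_t'(\bar w)\|\le Ce^\theta\le t^B/2$, and so $\|R_t'(w)^{-1}\|\le2t^{-B}$. Therefore

$$\|N_t(w)-\bar w\|=\big\|R_t'(w)^{-1}\big[R_t'(w)(w-\bar w)-R_t(w)+R_t(\bar w)\big]\big\|\le Ct^{-B}e^{1+\theta}\le Ct^{E\theta/2-B}e^{1+\theta/2}.$$

For small $t$, the right hand side is at most $e^\beta$, where $\beta=1+\theta/2$. The new point lies in the same ball, so the estimate can be iterated.

(2) Let $h(t)$ be the infimum of $\min\{1,\|R_t(w)\|\}$ over all $w\in K$ whose distance from every point of $Z(t)$ is at least $t^{E+1}$. Put $h(t)=1$ if there is no such $w$. The function $h$ is definable, and it is positive by compactness. Thus $h(t)>t^{E'}$ for some integer $E'$ and all small $t$. This proves (2). □

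We now show that the extrapolation succeeds. It is essential that the two thresholds below do not depend on each other.

**Lemma 4.6** *There are $t^*>0$ and $\nu^*$ such that, whenever $t_k\le t^*$ and $\nu_k\ge\nu^*$, the point $\hat w_{\bar p}$ satisfies (3.2)–(3.4).*

**Proof:** Write $t=t_k$, $\nu=\nu_k$ and $p=\bar p$, and let $\nu\ge\max\{2p,E'\}$. Constants $C$ are independent of $k$, $t$ and $\nu$. "Small $t$" refers to a threshold independent of $\nu$, and "large $\nu$" to a threshold valid for all $t\le1/2$. Note that $t\le\tau_i\le2t$, because $\nu t^{\nu-1}\le1$. We take $t$ so small that Lemmas 4.4 and 4.5 apply on $(0,2t]$.

By Lemmas 4.2 and 4.5 (2), one of the curves $\omega(s)=\xi(s^{1/p})$ satisfies

$$\|w_k-\omega(t)\|\le t^{E+1}.\tag{4.2}$$

First, we estimate the samples. Lemma 4.4 (2) gives $\|\omega'(s)\|\le C/s$. For large $\nu$, we thus have

$$\|\omega(\tau_i)-\omega(t)\|\le C\nu t^{\nu-1}\le t^{E+1}.$$

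Hence $\|w_k-\omega(\tau_i)\|\le2t^{E+1}\le t^E\le\tau_i^E$, and Lemma 4.5 (1) yields

$$\|v_i-\omega(\tau_i)\|\le t^{\beta^\nu}.\tag{4.3}$$

Next, we estimate the extrapolation. Put $u_i=\tau_i^{1/p}$ and $u=t^{2/p}$, so that $0<u<u_i\le2t^{1/p}$. Let $t$ be so small that $4t^{1/(2p)}\le r$. Then $u_i\le r/2$. Let $\bar\pi$ be the polynomial of degree less than $\nu$ which interpolates the exact values $\xi(u_i)$. Hermite's formula

$$\xi(u)-\bar\pi(u)=\frac1{2\pi\sqrt{-1}}\oint_{|\zeta|=r}\frac{\xi(\zeta)}{\zeta-u}\prod_{i=1}^{\nu}\frac{u-u_i}{\zeta-u_i}\,d\zeta$$

gives

$$\|\xi(u)-\bar\pi(u)\|\le C\left(4t^{1/p}/r\right)^{\nu}\le Ct^{\nu/(2p)}.\tag{4.4}$$

The derivative of $s^{1/p}$ is at least $1/p$ on $(0,1]$, and $p\le\nu\le t^{-\nu}$. Hence $|u_i-u_j|\ge t^\nu/p\ge t^{2\nu}$ for $i\ne j$. Since $|u-u_j|\le1$, each of the $\nu$ Lagrange basis polynomials has modulus at most $t^{-2\nu(\nu-1)}$ at $u$. It follows from (4.3) that

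$$\|\pi_p(u)-\bar\pi(u)\|\le\nu\,t^{-2\nu(\nu-1)}t^{\beta^\nu}\le t^{\beta^\nu-2\nu^2}.\tag{4.5}$$

The exponents in (4.4) and (4.5) tend to infinity with $\nu$, and $\xi(u)=\omega(t^2)$. Thus $\|\pi_p(u)-\omega(t^2)\|\le(t^2)^E$ for large $\nu$. Lemma 4.5 (1), applied at $t^2$, now gives

$$\|\hat w_p-\omega(t^2)\|\le t^{\beta^\nu}.\tag{4.6}$$

Finally, we check the three tests. The maps $R_s$ and $F_s$ are Lipschitz continuous on bounded sets, uniformly in $s\in[0,1]$. From (4.6),

$$\|R_{t^2}(\hat w_p)\|\le Ct^{\beta^\nu}\le t^{2\nu}$$

for large $\nu$. This is (3.2).

Let $\beta^\nu\ge2$. Then (4.6), Lemma 4.4 (3) and (4.2) give

$$F_{t^2}(\hat x_p)\le F_{t^2}(x(t^2))+Ct^2\le F_t(x(t))-\frac t2+Ct^2\le F_t(x_k)-\frac t2+Ct^2 .$$

Hence (3.3) holds for small $t$.

Lastly, $\|\omega(t^2)-\omega(t)\|\le Ct^{1/p}$. Together with (4.2) and (4.6), this shows

$$\|\hat w_p-w_k\|\le Ct^{1/p}\le t^{1/(2p)}\le t^{1/\nu}$$

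for small $t$. This is (3.4). □

**Theorem 4.1** *Suppose that Assumption 4.1 holds, and let $\{w_k\}$ be generated by Algorithm ETRSQP in exact arithmetic.*

(1) *The sequence $\{w_k\}$ is bounded and $\|R_0(w_k)\|\le Ct_k\to0$. Every accumulation point $w^*=(x^*,y^*)$ is a stationary pair of $F$.*

(2) *If $x^*$ is feasible, then $w^*$ satisfies the KKT conditions of (1.1). This is the case if, for all large $k$, the problem*

$$\begin{array}{ll}\text{minimize}&\frac12d^TD_kd+\nabla f(x_k)^Td\\ \text{subject to}& g_j(x_k)+\nabla g_j(x_k)^Td=0\ (j\in J_E),\\ & g_j(x_k)+\nabla g_j(x_k)^Td\ge0\ (j\in J_I)\end{array}\tag{4.7}$$

*has a solution with multipliers of modulus at most $\rho_j$, for some uniformly positive definite matrices $D_k$.*

(3) *Suppose further that Assumption 4.2 holds and that $(a,b)$ lies in the full measure set $\Omega$. Then Step 4 is executed only finitely often, and the whole sequence converges to one stationary pair $w^*$. There are $C>0$ and $\eta\in(0,1)$ such that*

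$$\|w_k-w^*\|+\|R_0(w_k)\|\le C\eta^{2^k}\qquad(k\ge0).\tag{4.8}$$

*The left hand side falls below $\varepsilon$ after a total of $O(\log\log(1/\varepsilon))$ convex QP problems, linear systems and evaluations, as $\varepsilon\to0$. All constants may depend on the problem and the run.*

**Proof:** (1) By Lemma 4.2, we have $w_k\in K$ and $t_k\to0$. Also $\|R_0(w_k)\|\le\|R_{t_k}(w_k)\|+Ct_k\le Ct_k$. Continuity gives $R_0(w^*)=0$.

(2) The first assertion was noted in Section 2. For the second, let $d_k$ solve (4.7), and let $D_k\succeq\lambda I$ with $\lambda>0$. The solution and its multiplier satisfy (2.4) with $t=0$. By (2.5) and the definition of $\Phi_l$,

$$\lambda\|d_k\|^2\le F(x_k)-\Phi_l(x_k;d_k)\le F(x_k)-L(x_k,y^*)+\|\nabla_xL(x_k,y^*)\|\,\|d_k\| .$$

Along a subsequence with $x_k\to x^*$, both $F(x_k)-L(x_k,y^*)$ and $\nabla_xL(x_k,y^*)$ tend to zero. Hence $d_k\to0$ along it. Passing to the limit in the constraints of (4.7) shows that $x^*$ is feasible.

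(3) If Step 4 were executed infinitely often, we would have $\nu_k\to\infty$ as well as $t_k\to0$. By Lemma 4.6, the tests of Step 3 would then be passed for all large $k$, a contradiction.

Hence there are $k_0$ and $\bar\nu$ such that $\nu_k=\bar\nu$ and $t_{k+1}=t_k^2$ for $k\ge k_0$. Put $\eta_0=t_{k_0}^{1/\bar\nu}<1$. By (3.4), $\|w_{k+1}-w_k\|\le\eta_0^{2^{k-k_0}}$ for $k\ge k_0$. The sequence therefore converges, and

$$\|w_k-w^*\|\le\frac{\eta_0^{2^{k-k_0}}}{1-\eta_0},\qquad t_k\le\eta_0^{2^{k-k_0}}\qquad(k\ge k_0).$$

With (1), this gives (4.8).

The work done before iteration $k_0$ is finite by Lemma 4.1, and it does not depend on $\varepsilon$. Each later iteration uses no QP problem, at most $2\bar\nu^2$ linear systems and $O(\bar\nu^2)$ evaluations. By (4.8), $O(\log\log(1/\varepsilon))$ iterations suffice. □

**Remark 4.1** The condition on (4.7) is the counterpart of [26, Assumption 4.1 (1)], together with the feasibility of the QP problems assumed there. The compactness assumption of [26] also suffices. Indeed, let $\{x\mid F(x)\le F(x')\}$ be compact, where $x'$ is not stationary. By (2.5), a short step from $x'$ along the solution of (2.3) with $t=0$ gives $\bar x$ with $F(\bar x)<F(x')$. Assumption 4.1 (1) then holds for every $t_0$ with $F_{t_0}(\bar x)\le F(x')$. □

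**Remark 4.2** If $(a,b)$ is drawn from any distribution with a density, then Theorem 4.1 (3) holds with probability one. Only the algorithm is randomized: the limit is a stationary pair of the unperturbed problem. The convergence is R-quadratic per iteration, and its R-order per linear system is at least $2^{1/(2\bar\nu^2)}>1$. □

## 5. Problems without Lagrange Multipliers

No fixed penalty parameter is adequate at a solution which has no Lagrange multiplier. For this case, we let the weight of the objective function vanish with $t$. Suppose that $f\ge0$; otherwise $f$ may be replaced by $e^f$. In place of (2.1), we use

$$f_t(x)=t\big(f(x)+1\big)+t^2\left(\tfrac12\|x-a\|^2+c\right),\qquad g_t(x)=g(x)-t^2b.\tag{5.1}$$

Now $F_0(x)=\max_{y\in Y}\{-y^Tg(x)\}$ is the weighted constraint violation. Assumption 4.1 (1) holds for every $\bar x$ if this violation is coercive.

A feasible point $x^*$ is an *approximate KKT (AKKT) point* [1] if there are sequences $x_k\to x^*$ and $\mu_k$ such that

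- $\nabla f(x_k)-\nabla g(x_k)\mu_k\to0$,
- $\mu_{k,j}\ge0$ for $j\in J_I$, and
- $\mu_{k,j}=0$ for large $k$ whenever $g_j(x^*)>0$.

An AKKT point is a Fritz John point. It is a KKT point under the Mangasarian–Fromovitz condition, and more generally under the cone-continuity property [2].

**Theorem 5.1** *Let $f\ge0$, let Algorithm ETRSQP use (5.1) with any $\rho_j>0$, and suppose that Assumption 4.1 holds for these data.*

(1) *Every accumulation point of $\{x_k\}$ is stationary for the constraint violation $F_0$. If it is feasible, it is an AKKT point. The multipliers $\mu_k=\Pi(y_k-g_{t_k}(x_k))/t_k$ satisfy*

$$\|\nabla f(x_k)-\nabla g(x_k)\mu_k\|\le Ct_k.\tag{5.2}$$

(2) *Under Assumption 4.2 and for almost every $(a,b)$, the conclusions of Theorem 4.1 (3) hold, with $w^*$ a stationary pair of $F_0$. The left hand side of (5.2) is also $O(\eta^{2^k})$.*

**Proof:** The proof of Lemma 4.3 remains valid when (4.1) is replaced by

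$$\Psi(x,y_A)=\left(x+\frac{t\nabla f(x)-\nabla g(x)y}{t^2},\ \frac{g_A(x)}{t^2}\right),$$

for which the matrix in (2.6) is $t^2\Psi'$.

The other lemmas, and parts (1) and (3) of Theorem 4.1, use only three properties of the perturbation. The functions $f_t$ and $g_t$ are polynomials in $t$ whose coefficients are $C^2$, and subanalytic under Assumption 4.2. We have $\nabla g_t=\nabla g$. Inequality (2.2) holds. All three are true for (5.1), so these results carry over.

It remains to prove (5.2) and the AKKT property. Write $t=t_k$ and $\tilde y=t\mu_k$. Lemma 4.2 and $\nu_k\ge3$ give $\|\tilde y-y_k\|\le t^3$ and $\|\nabla_xL_t(x_k,\tilde y)\|\le Ct^3$. Since

$$\nabla_xL_t(x_k,\tilde y)=t\big(\nabla f(x_k)-\nabla g(x_k)\mu_k\big)+t^2(x_k-a),$$

we obtain (5.2). The sign conditions hold because $\tilde y\in Y$.

Let a subsequence of $\{x_k\}$ converge to a feasible $x^*$, and let $g_j(x^*)>0$, so that $j\in J_I$. Along the subsequence, $g_{t,j}(x_k)>t^3$ eventually. Then $y_{k,j}-g_{t,j}(x_k)<\tilde y_j$. A projection onto $[0,\rho_j]$ exceeds its argument only when it equals zero, so $\mu_{k,j}=0$. □

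For example, Problem No. 13 of Hock and Schittkowski, on which the method of [26] failed [26, Section 6.2], is

$$\text{minimize } (x_1-2)^2+x_2^2\quad\text{subject to}\quad(1-x_1)^3-x_2\ge0,\ \ x_1\ge0,\ \ x_2\ge0 .$$

Its solution has no Lagrange multiplier. Its data are polynomial, $f\ge0$, and the violation is coercive, so Theorem 5.1 applies.

## 6. Limits of the Result

We first show that Theorem 4.1 (3) is false for the unmodified method.

**Example 6.1** Apply TRSQP with $t=0$ and $\varepsilon=0$ to $f(x)=x^4$ without constraints, with $D_i\ge\lambda>0$. By (3.1), $|s_i|\le\gamma|z_i|^3$, where $\gamma=4M/\lambda$. Let $0<\gamma z_0^2\le1/2$. Then $|z_i|\le|z_0|$ and $|z_{i+1}|\ge|z_i|(1-\gamma z_i^2)$. Hence $z_{i+1}^{-2}\le z_i^{-2}+6\gamma$, and

$$|z_i|\ge(z_0^{-2}+6\gamma i)^{-1/2}$$

for every admissible choice of steps. □

Next, we show that Assumption 4.2 cannot be replaced by infinite differentiability, whatever the method. A related result for deterministic root finding is due to Sikorski and Trojan [20]. By a *method* we mean a measurable rule which chooses points $z_1,z_2,\dots$ from a random seed and from all derivatives of $f$, including its values, at the earlier points.

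**Proposition 6.1** *For every method there is a coercive $C^\infty$ function $f$ on $\Re$, with a unique stationary point $x^*$, such that almost surely $|z_k-x^*|\ge64^{-k}$ for all large $k$.*

**Proof:** Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. Put $r_j=4^{-j}$, $c_0=0$, $c_j=c_{j-1}+2\sigma_jr_j$, and

$$I_j=[c_j-r_j,\,c_j+r_j],\qquad U_j=(c_j-2r_j,\,c_j+2r_j).$$

Then $I_j\subset U_j\subset I_{j-1}$, and the two intervals $U_j$ given by $\sigma_j=\pm1$ are disjoint. Let $x^*$ be the common point of all $I_j$.

For $j\ge1$, take a $C^\infty$ function $\varphi_j$ which is $0$ outside $U_{j-1}$ and $-1$ on $I_j$. Its derivative is to be negative on the left component of $U_{j-1}\setminus I_j$ and positive on the right one. We obtain $\varphi_j$ by rescaling one of two fixed profiles, so its $i$-th derivative is $O(4^{ij})$. Let $\varphi_0$ be a coercive $C^\infty$ function which vanishes on $I_0$ and satisfies $x\varphi_0'(x)>0$ elsewhere. Then

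$$f=\varphi_0+\sum_{j\ge1}4^{-j^2}\varphi_j$$

is coercive and $C^\infty$. At $x\ne x^*$, every term satisfies $(x-x^*)\varphi_j'(x)\ge0$. The inequality is strict for the first $j$ with $x\notin I_j$. Thus $x^*$ is the only stationary point.

Let $j(z)$ be the first $j$ with $z\notin U_j$. Then $|z-x^*|\ge4^{-j(z)}$, and all derivatives of $f$ at $z$ are determined by $\sigma_1,\dots,\sigma_{j(z)}$. Put $n_0=0$ and $n_k=\max_{i\le k}j(z_i)$.

Given the seed, $n_{k-1}$ is a stopping time for the signs, and $z_k$ is determined by the signs up to that time. Each later $U_j$ contains $z_k$ with conditional probability at most $1/2$. Hence $n_k-n_{k-1}>i$ has conditional probability at most $2^{-i}$. The increments are therefore dominated by independent geometric variables of mean $2$. By the strong law of large numbers, almost surely $n_k\le3k$ for all large $k$.

By Fubini's theorem, some fixed sequence of signs has this property for almost every seed. □

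On $C^\infty$ problems, every method may thus need a number of evaluations of order $\log(1/\varepsilon)$ to come within $\varepsilon$ of a stationary point.

## 7. Concluding Remarks

We have extended the trust region SQP method of Yamashita and Dan by a random perturbation and an extrapolation step. For $C^2$ subanalytic problems with a compact level set, the extended method converges as a whole sequence, with probability one, at a total cost of $O(\log\log(1/\varepsilon))$. No regularity of the limit is required. As in [26], the conclusion concerns first-order stationarity and not local minimality.

The result is asymptotic. We have no bound on $\bar\nu$ or on the work done before the last call of TRSQP, so the theorem does not improve the uniform worst-case bounds of [6, 9]. Such a bound can be retained by alternating iterations with a method which has it. The interpolation in Step 2 is ill conditioned and would need high precision arithmetic, and we have made no numerical experiments. A numerically stable extrapolation, and bounds on $\bar\nu$ for polynomial data, are natural subjects for further work.
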